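\documentclass[a4paper, 12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{indentfirst}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\let\div\relax
\DeclareMathOperator{\div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Rm}{Rm}
\DeclareMathOperator{\re}{Re}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dH}{\mathbb{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\SL}{\mathrm{SL}_2}
\newcommand{\SU}{\mathrm{SU}_2}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
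\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Convex geometric graph games:\\ uniqueness and multiplicity in nonpositive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study mean field games with quadratic Hamiltonian on a Cartan--Hadamard manifold of bounded geometry. Each node of a geometric graph pays a convex function of its distance to the others, and possibly a convex function of its position. Such a game has at most one equilibrium if the space is Euclidean or if there is no noise. We show that, with noise, this fails on every non-flat manifold of the class: for any horizon, suitable convex data give arbitrarily many equilibria. If the scalar curvature is not constant, no position cost is needed. The squared distance alone then gives two equilibria, for a long horizon, a strong attraction and a suitable initial point. Finally, we show that non-flatness does not suffice for this second statement. On the three-dimensional hyperbolic space, a game without position cost has exactly one equilibrium, for any horizon, any compactly supported initial law, and any smooth even convex functions of the distance with bounded derivatives of order at least two.
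\end{abstract}

\tableofcontents

\section{Introduction}

In this paper, we ask whether convexity of the costs determines the equilibrium of a strategic geometric graph. This leads us to construct mean field games (MFG) whose multiple equilibria are created by the joint effect of noise and curvature.

Bertucci and Rakotomalala \cite{BR} model a large network whose nodes choose their connections as a MFG on a Riemannian manifold $(M,g)$. In the dense regime, a node at $x$ interacts with the crowd $m$ through $\int\lambda(d(x,y))\,m(dy)$. Their main example of a base space is the hyperbolic space, following Krioukov \textit{et al.} \cite{KPKVB}. They prove existence for a quadratic Hamiltonian and bounded couplings on manifolds of bounded geometry, and uniqueness under the monotonicity condition of Lasry and Lions \cite{LL}. This condition leaves out the basic situation in which long edges are expensive. Indeed, testing it on two Dirac masses gives $\lambda(r)\leq\lambda(0)$.

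In $\dR^n$, that situation is covered by a second uniqueness theory. Convex even interactions are \textit{displacement monotone}, a notion which comes from McCann's displacement convexity \cite{McC}. Ahuja \cite{Ahu}, Gangbo, M\'esz\'aros, Mou and Zhang \cite{GMMZ}, and M\'esz\'aros and Mou \cite{MM} showed that it gives uniqueness for any horizon, and \cite{MM} allows any intensity of the noise. Cartan--Hadamard manifolds are the natural place to extend the uniqueness theorem of \cite{BR} in this direction, because the distance and the kinetic energy are both convex there. We therefore consider the system
\begin{equation}\label{eq:MFG}
\begin{cases}
-\partial_t v-\Delta v+\frac12|\nabla v|^2=V(x)+\int_M\lambda(d(x,y))\,m_t(dy) & \text{on }(0,T)\times M,\\
\partial_t m-\Delta m-\div(m\nabla v)=0 & \text{on }(0,T)\times M,\\
m_{t=0}=m_0,\quad v(T,x)=V_T(x)+\int_M\lambda_T(d(x,y))\,m_T(dy) & \text{on }M.
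\end{cases}
\end{equation}
Here $M$ is a Cartan--Hadamard manifold of bounded geometry and $m_0$ has compact support. The \textit{rules} $\lambda,\lambda_T$ and the \textit{position costs} $V,V_T$ are smooth and convex, with the growth conditions of Definition \ref{def:game}. If the Laplacians are removed, the Euclidean argument applies and there is at most one equilibrium.

With the Laplacians, the extension fails as soon as the curvature is nonzero at one point. For every horizon and every $N$, we construct convex data with at least $N$ equilibria (Theorem \ref{thm:A}). If the sectional curvature is negative, the rule $\lambda\not\equiv0$ can be prescribed, however weak it is. By scaling, the same holds for an arbitrarily small noise. The known Euclidean examples of multiplicity, such as those of \cite{BF,BC}, necessarily use data which are not convex in this sense.

We then remove the position costs, so that the graph is the only source of cost besides the kinetic energy. If the scalar curvature is not constant, uniqueness still fails for quadratic rules, provided the horizon is long, the attraction is strong and the initial point is well chosen (Theorem \ref{thm:B}). In that regime the crowd forms a small cloud which moves as a single player with running cost $-\frac5{12}\Scal$. The scalar curvature is put into the cost by design in the curvature game of \cite{BR}. Here it appears by itself, with the opposite sign.

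The hypothesis on the scalar curvature cannot be weakened to non-flatness. On the hyperbolic space $\dH^3$, every convex game without position costs has exactly one equilibrium, with no smallness condition (Theorem \ref{thm:C}). By the previous result, this property is destroyed by arbitrarily small compactly supported perturbations of the metric. For distance interactions in nonpositive curvature, the earlier results that we know concern other questions: existence of ground states of free energies \cite{FP2,CFP}, minimizers of particular energies without noise \cite{FP1}, and propagation of chaos for weak interactions \cite{CCJY}.

The proofs borrow from several sources. Negative curvature allows a convex set to have a narrow neck. Bourni \textit{et al.} \cite{BCN} and Khan and Nguyen \cite{KN} used this to make the fundamental gap small, and Ishige, Salani and Takatsu \cite{IST} showed that curvature obstructs the preservation of log-concavity by the Dirichlet heat flow. These linear results are the closest to Theorem \ref{thm:A}. We combine their mechanism with the classical fact that a stiff confinement of varying width creates an effective potential \cite{FH}. The picture of a strongly attractive crowd moving as a particle appears in \cite{USG}, see also \cite{CC}, and concentration governed by the scalar curvature is familiar in elliptic problems \cite{BP}. On $\dH^3$, we replace convexity by plurisubharmonicity on $\mathrm{SL}(2,\dC)$. The use of H\"ormander's estimate as a substitute for the Brascamp--Lieb inequality \cite{BL}, in the presence of a compact symmetry group, goes back to Berndtsson \cite{Ber} and Cordero-Erausquin \cite{Cor}, see also \cite{DZZ}. We carry it over to path space, and deduce that every equilibrium is stable in the sense of Briani and Cardaliaguet \cite{BC}.

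In Section 2, we define convex games and treat the flat and the noiseless cases. Section 3 contains the construction on non-flat manifolds, and Section 4 the construction without position costs. Section 5 is devoted to $\dH^3$. The standard facts (G1)--(G4) and (P1)--(P3) used in the proofs are stated in the appendix.

\section{Convex geometric graph games}

In this section, we define the games and their equilibria. We then introduce their potential, and recall why convexity gives uniqueness when either the curvature or the noise is absent. Throughout, $M$ is complete, simply connected, of dimension $n\geq2$, of nonpositive sectional curvature and of bounded geometry.

\subsection{Rules and equilibria}

\begin{definition}[Convex Game]\label{def:game}
A \textit{rule} is a smooth even convex function $\lambda:\dR\to\dR_+$ with $\lambda(0)=0$, whose derivatives of order at least two are bounded. A \textit{position cost} is a smooth, Lipschitz and geodesically convex function $V:M\to\dR_+$. A \textit{convex game} consists of a horizon $T>0$, a compactly supported $m_0\in\mathcal P(M)$, two rules $\lambda,\lambda_T$ and two position costs $V,V_T$.
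\end{definition}

Nonconstant convex functions are unbounded, so it is convenient to work on the path space $\Omega=C([0,T],M)$. Fix $o\in M$ and set $\|X\|=\max_t d(o,X_t)$. Let $R_x$ be the law of the diffusion with generator $\Delta$ started at $x$, and let $R=\int R_x\,m_0(dx)$. Define
\begin{equation*}
\cV(X)=\int_0^TV(X_t)dt+V_T(X_T),\qquad K(X,Y)=\int_0^T\lambda(d(X_t,Y_t))dt+\lambda_T(d(X_T,Y_T)),
\end{equation*}
and $KP(X)=\int K(X,Y)P(dY)$.

\begin{definition}[Equilibrium]
An \textit{equilibrium} is a law $P\in\mathcal P(\Omega)$ such that $\dE_P\|X\|^2<\infty$ and
\begin{equation}\label{eq:Gibbs}
\frac{dP}{dR}=\frac{e^{-(\cV+KP)/2}}{\dE_R\big[e^{-(\cV+KP)/2}\,\big|\,X_0\big]}.
\end{equation}
\end{definition}

This is the Cole--Hopf form of \eqref{eq:MFG}. Given the marginals $m_t$ of $P$, the Feynman--Kac formula for $e^{-v/2}$ gives a classical solution $v$ of the first equation. The law $P$ is that of the diffusion with drift $-\nabla v$, so $m$ is a weak solution of the second equation. Since $KP$ only depends on $(m_t)$, distinct equilibria give distinct flows. Note also that the density \eqref{eq:Gibbs} is bounded, because the costs are nonnegative and $m_0$ has compact support.

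\begin{remark}
The pair $(\nu v(\nu t,\cdot),m_{\nu t})$ solves the system with viscosity $\nu$ and horizon $T/\nu$, where the running costs are multiplied by $\nu^2$ and the terminal costs by $\nu$. A statement for all horizons is thus a statement for all positive viscosities.
\end{remark}

\subsection{The potential of the game}

Let $H$ be the relative entropy. By (P2), $2H(Q|R)$ is the kinetic cost $\frac12\dE\int|\alpha_t|^2dt$ of a law $Q$ with initial marginal $m_0$. By the Gibbs variational principle, \eqref{eq:Gibbs} means that $P$ minimizes, among such laws, the individual cost
\begin{equation}\label{eq:individual}
Q\longmapsto 2H(Q|R)+\int(\cV+KP)\,dQ.
\end{equation}
On the same set of laws, we define the \textit{potential}
\begin{equation*}
\cJ(P)=2H(P|R)+\int\cV\,dP+\frac12\iint K\,dP\,dP.
\end{equation*}

\begin{lemma}\label{lem:potential}
The potential has a minimizer, and every minimizer is an equilibrium. Moreover, let $B\subset\Omega$ be a Borel set such that $\cJ$ is finite somewhere on $\{P(B)\geq\frac12\}$. Then $\cJ$ has a minimizer $P$ on this set, and $P$ is an equilibrium if $P(B)>\frac12$.
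\end{lemma}

\begin{proof}
Existence follows from (P3) and the lower semicontinuity of the three terms. A law of finite entropy has $\dE\|X\|^2<\infty$, by (P1) and (P3). Let $P$ be a minimizer, let $Q$ have finite entropy, and set $P_\epsilon=(1-\epsilon)P+\epsilon Q$. This is a competitor for small $\epsilon$. By convexity of the entropy,
\begin{equation*}
0\leq\frac{\cJ(P_\epsilon)-\cJ(P)}{\epsilon}\leq2H(Q|R)-2H(P|R)+\int(\cV+KP)\,d(Q-P)+O(\epsilon).
\end{equation*}
Hence $P$ minimizes \eqref{eq:individual}.
\end{proof}

\subsection{The flat case and the noiseless case}

A \textit{noiseless equilibrium} is a law $P$, with initial marginal $m_0$ and $\dE_P\|X\|^2<\infty$, such that almost every path minimizes $\frac12\int|\dot X|^2+\cV+KP$ given its initial point. The next statement is the usual displacement convexity argument, see \cite{Ahu,MM}.

\begin{proposition}\label{prop:flat}
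A convex game has at most one noiseless equilibrium. If $M$ is Euclidean, it has exactly one equilibrium.
\end{proposition}

\begin{proof}
Realize two equilibria as processes $X^0,X^1$ with the same initial point. In the Euclidean case, drive them by the same Brownian motion, which is possible because their drifts are locally Lipschitz in space on $[0,T)\times M$. Let $\epsilon\mapsto X^\epsilon_t$ be the geodesic from $X_t^0$ to $X^1_t$. In the Euclidean case, $X^\epsilon$ is driven by the control $(1-\epsilon)\alpha^0+\epsilon\alpha^1$.

Let $e(\epsilon)$ be the expected kinetic and position cost of $X^\epsilon$. Let $k(\epsilon,\epsilon')=\dE K(X^\epsilon,\tilde X^{\epsilon'})$, where $\tilde X$ is an independent copy. By (G1), $e$ and $k$ are convex, and $k$ is symmetric and $C^1$. The function $e+k(\cdot,0)$ is minimal at $0$, and $e+k(\cdot,1)$ is minimal at $1$. Hence the convex function $j(\epsilon)=e(\epsilon)+\frac12k(\epsilon,\epsilon)$ satisfies $j'(0^+)\geq0\geq j'(1^-)$. It is therefore constant, and the kinetic cost is affine in $\epsilon$. This gives $\alpha^0=\alpha^1$ in the Euclidean case. In the noiseless case, (G1) shows that $d(X^0_t,X^1_t)$ is constant, hence zero.
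\end{proof}

\section{Multiplicity on every non-flat base space}

In this section, we confine the players near a geodesic with a stiff convex cost. The noise makes them pay for this confinement, and small variations of the stiffness produce any prescribed potential along the geodesic. Negative curvature leaves enough room to make these variations without losing convexity. We choose a potential with $N$ wells, and the attraction then lets the crowd gather in any one of them.

\subsection{Convex functions near a geodesic}

Let $\gamma$ be a unit speed geodesic, and let $(s,z)\in\dR\times\dR^{n-1}$ be Fermi coordinates along $\gamma$. Let $\mathsf C(s)=\Rm(\cdot,\dot\gamma)\dot\gamma\leq0$ be the curvature operator on the normal space. Locally uniformly in $s$, the metric is Euclidean up to $O(|z|^2)$, and $g_{ss}=1-\langle\mathsf Cz,z\rangle+O(|z|^3)$. Thus the Christoffel symbols are $O(|z|)$, and $\Gamma^i_{ss}=(\mathsf Cz)_i+O(|z|^2)$. For a smooth function $h=\frac12\langle B(s)z,z\rangle+O(|z|^3)$ and a tangent vector $e=(e_s,e_z)$, this gives
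\begin{equation}\label{eq:hess}
\nabla^2h(e,e)=q_B(e_z,e_sz)+O(|z|)\big(|e_z|^2+e_s^2|z|^2\big),
\end{equation}
where
\begin{equation*}
q_B(p,w)=\langle Bp,p\rangle+2\langle B'w,p\rangle+\tfrac12\langle B''w,w\rangle-\langle\mathsf Cw,Bw\rangle.
\end{equation*}

\begin{definition}[Admissible Length]
A number $L>0$ is \textit{admissible} if there are a geodesic $\gamma$ and a smooth commuting family of symmetric matrices $(A(s))_{s\in\dR}$ of trace $n-1$, such that $A$, $q_A$ and $q_{A^2}$ are positive definite for $|s|\leq L$.
\end{definition}

\begin{lemma}\label{lem:admissible}
If $M$ is not flat, some $L>0$ is admissible. If the sectional curvature is negative, every $L>0$ is admissible.
\end{lemma}

\begin{proof}
In the second case, take $A=I$. In the first, choose $\gamma$ with $\tr\mathsf C(0)=-(n-1)\kappa<0$, and take $A(s)=I+\frac{s^2}2(\mathsf C(0)+\kappa I)$. At $s=0$,
\begin{equation*}
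q_{A^2}(p,w)=|p|^2+\kappa|w|^2,\qquad q_A(p,w)=|p|^2+\tfrac12\langle(\kappa I-\mathsf C(0))w,w\rangle.
\end{equation*}
Both forms are positive definite, and they remain so for small $|s|$.
\end{proof}

\subsection{A one-dimensional model with several wells}

Fix $T,L>0$, an integer $N\geq2$ and $b\in C_c^\infty(\dR)$, and set $\ell=L/(N+1)$. Let $S$ be the diffusion with generator $\partial_s^2+b\,\partial_s$ started at $0$, and let $\tau$ be its exit time from $(-L,L)$.

\begin{lemma}\label{lem:wells}
For every $\delta>0$, there is a smooth bounded $W:\dR\to\dR_+$ such that the weight $\Theta=\exp(-\frac12\int_0^{T\wedge\tau}W(S_t)dt)$ satisfies
\begin{equation*}
\dE\Big[\Theta\,;\ \tau>T,\ \int_0^T|S_t-j\ell|^2dt<\delta\Big]>\Big(\frac1N-\delta\Big)\dE[\Theta],\qquad j=1,\dots,N.
\end{equation*}
\end{lemma}

\begin{proof}
Choose $\delta'>0$ and then $\eta>0$ such that
\begin{equation*}
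4L^2\delta'+4\eta^2T<\delta,\qquad 12N\eta<\ell,\qquad 5N\eta<\frac{\delta'\ell}{2T}.
\end{equation*}
Let $I_j=[j\ell-2\eta,j\ell+2\eta]$ and $O=\dR\setminus\bigcup_{j=1}^NI_j$. Let $0\leq\chi_j\leq1$ be smooth, supported in $I_j$, and equal to $1$ on $[j\ell-\eta,j\ell+\eta]$. For $y\in[0,6N\eta]^N$ and large $\theta$, set
\begin{equation*}
h_j=\frac{(N-j)\ell+y_j}{T},\qquad\frac W2=\theta^2-\sum_j(\theta^2-\theta h_j)\chi_j.
\end{equation*}
Write $\mu(E)=\dE[\Theta;E]$. Let $E_j$ be the event that $\tau>T$ and that $I_j$ is the rightmost of the intervals visited during $[0,T]$.

By the formulas of Girsanov and It\^o, the law of $S$ on $[0,T]$ has a density bounded above and below with respect to the law for $b=0$. We may thus take $b=0$ in the estimates below, whose constants do not depend on $\theta$ or $y$. Let $\tau_x$ be the hitting time of $x$. Then $\dE e^{-\vartheta^2\tau_x}=e^{-\vartheta|x|}$ for $\vartheta>0$, and
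\begin{equation}\label{eq:barrier}
\dE\exp\Big(-\vartheta^2\int_0^{\tau_x}\one_O(S_t)dt\Big)\leq2^{N+1}e^{-\vartheta|O\cap[0,x]|},\qquad x>0.
\end{equation}
Indeed, the left side is $1/f(x)$, where $f''=\vartheta^2\one_Of$ and $f(s)=e^{\vartheta s}$ for $s\leq0$. The function $f$ is increasing, and it is multiplied by at least $\cosh(\vartheta l)$ across an interval of $O$ of length $l$.

Consider the paths which reach $j\ell$ before $T\wedge\tau_{-L}$, and then stay within $\eta$ of this point. They give
\begin{equation*}
\mu(E_j)\geq c\,e^{-\theta h_jT}\big(e^{-\theta j\ell}-e^{-\theta^2T}-e^{-\theta L}\big)\geq c'e^{-\theta(N\ell+y_j)}.
\end{equation*}
On the other hand, $h_i\geq h_j+\ell/(2T)$ for $i<j$. Hence, along a path of $E_j$,
\begin{equation}\label{eq:Wlower}
\frac W2\geq\theta h_j+\frac{\theta\ell}{2T}\one_{\dR\setminus I_j}+(\theta-C)^2\one_O.
\end{equation}
With \eqref{eq:barrier} at $x=j\ell-2\eta$, this gives $\mu(E_j)\leq Ce^{-\theta(N\ell+y_j-4N\eta)}$.

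Set $\mu_0=e^{-\theta N(\ell+\eta)}$. For large $\theta$, we have $\mu(E_j)>\mu_0$ when $y_j=0$, and $\mu(E_j)<\mu_0$ when $y_j=6N\eta$. These masses are continuous in $y$. By the Poincar\'e--Miranda theorem, we can choose $y$ such that $\mu(E_j)=\mu_0$ for all $j$.

By \eqref{eq:barrier}, $\mu(\tau\leq T)\leq Ce^{-\theta(L-4N\eta)}=o(\mu_0)$. The paths with $\tau>T$ which visit no $I_j$ have mass at most $e^{-\theta^2T}$. Thus $\dE\Theta=(N+o(1))\mu_0$. By \eqref{eq:Wlower}, the paths of $E_j$ which spend a time at least $\delta'$ outside $I_j$ have mass at most
\begin{equation*}
Ce^{-\theta(N\ell-4N\eta+\delta'\ell/(2T))}=o(\mu_0).
\end{equation*}
All other paths of $E_j$ satisfy $\int_0^T|S_t-j\ell|^2dt\leq4L^2\delta'+4\eta^2T<\delta$. It remains to take $\theta$ large.
\end{proof}

\subsection{Realizing the wells with convex costs}

\begin{proposition}\label{prop:hide}
Let $L$ be admissible, with geodesic $\gamma$. Let $T,\delta>0$, $N\geq2$, $\ell=L/(N+1)$ and
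\begin{equation*}
B_j=\Big\{X\in\Omega:\ \int_0^Td^2(X_t,\gamma(j\ell))\,dt<\delta\Big\}.
\end{equation*}
There are position costs $V,V_T$ such that the probability $\Pi$ proportional to $e^{-\cV/2}R_{\gamma(0)}$ satisfies $\Pi(B_j)>\frac1N-\delta$ for $j=1,\dots,N$.
\end{proposition}

\begin{proof}
Choose $b\in C^\infty_c(\dR)$ equal to $-\frac12\tr(A^{-1}A')$ near $[-L,L]$, and let $W$ be given by Lemma \ref{lem:wells}.

\textit{Step 1: the costs.} Let $a=\frac12\langle A(s)z,z\rangle$, so that $\frac12|\nabla a|^2=\frac12\langle A^2z,z\rangle+O(|z|^3)$. By \eqref{eq:hess}, the segment $\Gamma=\gamma([-L,L])$ has a compact neighbourhood $\mathcal N$ on which the Hessians of $a$ and of $\frac12|\nabla a|^2$ are at least $c(|e_z|^2+e_s^2|z|^2)$. Let $\chi\in C_c^\infty(M)$ be nonnegative and equal to $1$ near $\mathcal N$. For large $\omega$, define
\begin{equation*}
u=\chi\Big(\omega a+\frac{W(s)|z|^2}{2(n-1)}\Big),\qquad V^0=\frac12|\nabla u|^2-\Delta u+(n-1)\omega+\chi W(s).
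\end{equation*}
The Laplacian of a quadratic form $\frac12\langle B(s)z,z\rangle$ is $\tr B+O(|z|^2)$. Since $\tr A=n-1$, we have on $\mathcal N$
\begin{equation*}
u=\omega a+h_0,\qquad V^0=\frac{\omega^2}2|\nabla a|^2+\omega h_1+h_2,
\end{equation*}
where the $h_i$ are smooth, independent of $\omega$, and $O(|z|^2)$. By \eqref{eq:hess}, $|\nabla^2h_i(e,e)|\leq C(|e_z|^2+e_s^2|z|^2)$. Hence $u$ and $V^0$ have nonnegative Hessians on $\mathcal N$ for large $\omega$.

To correct them outside $\mathcal N$, let
\begin{equation*}
D=\sqrt{\epsilon^2+d^2(\cdot,\gamma(L))}+\sqrt{\epsilon^2+d^2(\cdot,\gamma(-L))}-2L-3\epsilon.
\end{equation*}
This function has positive definite Hessian and is negative on $\Gamma$. For small $\epsilon$, the set $\{D\leq0\}$ lies in the interior of $\mathcal N$. Let $\Upsilon=\zeta(D)$, where $\zeta$ is smooth, convex and Lipschitz, vanishes on $\dR_-$, and has $\zeta'>0$ on $(0,\infty)$. The functions $u$ and $V^0$ are constant outside a compact set. So for $\Lambda=\Lambda(\omega)$ large,
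\begin{equation*}
V=V^0+\Lambda\Upsilon,\qquad V_T=u+\Lambda\Upsilon
\end{equation*}
are smooth, Lipschitz and convex on $M$. They vanish with their gradients at $\gamma(0)$, so they are nonnegative.

\textit{Step 2: a change of measure.} Let $Q$ be the law of the diffusion with generator $\cL=\Delta-\nabla u\cdot\nabla$ started at $\gamma(0)$. Its density with respect to $R_{\gamma(0)}$ is
\begin{equation*}
\exp\Big(-\frac12u(X_T)-\frac12\int_0^T\big(\tfrac12|\nabla u|^2-\Delta u\big)(X_t)dt\Big).
\end{equation*}
Hence $\Pi$ is proportional to $\exp\big(-\frac12\int_0^T(\chi W+\Lambda\Upsilon)(X_t)dt-\frac12\Lambda\Upsilon(X_T)\big)\,Q$.

Fix a small $\varrho$ such that $\Upsilon=0$ on the tube $\{|s|\leq L,\ |z|\leq\varrho\}$. Let $\tau$ be the exit time from its interior, and write $X_t=(s_t,z_t)$. The last weight is at most $\Theta=\exp(-\frac12\int_0^{T\wedge\tau}W(s_t)dt)$, with equality on $\{\tau>T\}$. Therefore
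\begin{equation}\label{eq:ratio}
\Pi(B_j)\geq\dE_Q[\Theta;\,B_j,\,\tau>T]\big/\dE_Q[\Theta].
\end{equation}

\textit{Step 3: the limit $\omega\to\infty$.} In the tube, $\cL|z|^4\leq-2c\omega|z|^4+C|z|^2\leq-c\omega|z|^4+C/\omega$. Thus, for every stopping time $\tau'\leq\tau\wedge T$,
\begin{equation*}
\dE_Q|z_{\tau'}|^4+c\omega\,\dE_Q\int_0^{\tau'}|z_t|^4dt\leq CT/\omega.
\end{equation*}
It follows that $\sup_{t\leq\tau\wedge T}|z_t|\to0$ in probability, and that $\dE_Q\int_0^{\tau\wedge T}(|z_t|+\omega|z_t|^3)dt\to0$.

Introduce the corrected coordinate $\sigma=s-\frac14\langle A^{-1}A'z,z\rangle$. The quadratic terms cancel in $\nabla a\cdot\nabla\sigma$, which is therefore $O(|z|^3)$. Hence
\begin{equation*}
\cL\sigma=b(\sigma)+O(|z|+\omega|z|^3),\qquad|\nabla\sigma|^2=1+O(|z|^2).
\end{equation*}
Continue $\sigma(X_t)$ after $\tau$ as a diffusion with generator $\partial_s^2+b\,\partial_s$. The drift and the bracket of this process are those of such a diffusion, up to errors which vanish in $L^1$. So it converges in law to $S$, by \cite[Theorem 7.4.1]{EK}.

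We also have $\sup_{t\leq\tau\wedge T}|s_t-\sigma(X_t)|\to0$ in probability. Almost surely, $S$ crosses $\pm L$ as soon as it reaches it, and does not first reach it at time $T$. Hence the exit times and the weights $\Theta$ converge jointly in law with the paths. Finally, $d(X_t,\gamma(j\ell))\leq|s_t-j\ell|+|z_t|$. By Lemma \ref{lem:wells}, the right side of \eqref{eq:ratio} exceeds $\frac1N-\delta$ for large $\omega$.
\end{proof}

\subsection{Construction of the equilibria}

We can now state the first main result.

\begin{theorem}\label{thm:A}
Suppose that $M$ is not flat. There is $L>0$, depending only on $M$, with the following property. Let $T>0$, $N\geq2$, $\lambda_T=0$, and let $\lambda$ be a rule such that
\begin{equation}\label{eq:strength}
T\,\lambda\Big(\frac L{N+1}\Big)>8\log N.
\end{equation}
Then there are position costs $V,V_T$ and a Dirac mass $m_0$ for which the game has at least $N$ equilibria. If the sectional curvature of $M$ is negative, the conclusion holds for every rule $\lambda\not\equiv0$.
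\end{theorem}

\begin{proof}
Take $L$ admissible, by Lemma \ref{lem:admissible}. A nonzero rule tends to infinity, so in negative curvature we can choose $L$ such that \eqref{eq:strength} holds. Apply Proposition \ref{prop:hide} with a small $\delta$, and let $m_0=\delta_{\gamma(0)}$. Up to an additive constant, which we drop,
\begin{equation*}
\cJ(P)=2H(P|\Pi)+\frac12\iint K\,dP\,dP.
\end{equation*}
Below, $o(1)$ refers to $\delta\to0$. The sets $B_j$ are disjoint for small $\delta$. Since $\lambda''$ is bounded, $K=T\lambda(|i-j|\ell)+o(1)$ uniformly on $B_i\times B_j$.

Let $P_j$ minimize $\cJ$ on $\{P(B_j)\geq\frac12\}$. Comparing with $\Pi(\cdot\,|B_j)$ gives
\begin{equation*}
\cJ(P_j)\leq2\log N+o(1).
\end{equation*}
The complement of $\bigcup_iB_i$ has $\Pi$-measure at most $N\delta$. By (P3), its $P_j$-measure is $o(1)$. If $P_j(B_j)=\frac12$, the other sets $B_i$ thus carry a mass $\frac12-o(1)$, and $\cJ(P_j)\geq\frac14T\lambda(\ell)-o(1)$. This contradicts \eqref{eq:strength} for small $\delta$.

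Hence $P_j(B_j)>\frac12$. The laws $P_1,\dots,P_N$ are distinct, and they are equilibria by Lemma \ref{lem:potential}.
\end{proof}

\begin{remark}
Together with Proposition \ref{prop:flat}, this characterizes the flat case. For any given $T>0$, all convex games of horizon $T$ on $M$ have a unique equilibrium if and only if $M$ is Euclidean.
\end{remark}

\section{Games without position costs: the role of the scalar curvature}

In this section, we consider the games
\begin{equation}\label{eq:quadgame}
V=V_T=0,\qquad\lambda(r)=\frac{\omega^2}2r^2,\qquad\lambda_T(r)=\frac\omega2r^2,\qquad m_0=\delta_x,
\end{equation}
whose potential we denote by $\cJ_\omega^x$. We first show that, as $\omega\to\infty$, the barycenter of a minimizer minimizes the action
\begin{equation*}
\cA(c)=\int_0^T\Big(\frac12|\dot c_t|^2+U(c_t)\Big)dt,\qquad U=-\frac5{12}\Scal\geq0.
\end{equation*}
A topological argument then rules out uniqueness. We use the notation
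\begin{equation*}
\rho_c=\tfrac12d^2(c,\cdot),\qquad D_c(x,x')=d^2(x,x')-|\log_cx-\log_cx'|^2.
\end{equation*}
Both $D_c$ and $\Delta\rho_c-n$ are nonnegative, by (G1) and (G2). Given a process $X$, an independent copy $X'$ and a deterministic curve $c$, we set
\begin{equation*}
y(t)=\dE\rho_{c_t}(X_t),\qquad U_\omega(t)=\omega\,\dE[\Delta\rho_{c_t}(X_t)-n]+\frac{\omega^2}4\dE D_{c_t}(X_t,X'_t)\geq0.
\end{equation*}
Expanding the square gives
\begin{equation}\label{eq:pair}
\frac14\dE d^2(X_t,X'_t)=y(t)+\frac14\dE D_{c_t}(X_t,X_t')-\frac12|\dE\log_{c_t}X_t|^2.
\end{equation}

\subsection{Fluctuations around the center}

\begin{lemma}\label{lem:gauss}
Along a sequence $\omega\to\infty$, let $c=c^\omega$ be curves in a fixed compact set, and let $X=X^\omega$ have drift $-\omega\nabla\rho_{c_s}+\beta_s$. Suppose that $\omega y\leq C$ on $[0,T]$. Let $t\in(0,T]$ be such that, for every $h>0$,
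\begin{equation*}
\int_{t-h/\omega}^t\dE|\beta_s|^2ds\to0,\qquad\sup_{t-h/\omega\leq s\leq t}\sqrt\omega\,d(c_s,c_t)\to0.
\end{equation*}
Then $\sqrt\omega\log_{c_t}X_t$, read in any orthonormal basis, converges in law to a standard Gaussian vector.
\end{lemma}

\begin{proof}
Let $Y_\tau=\sqrt\omega\log_{c_t}X_{t+\tau/\omega}$ for $\tau\in[-h,0]$. Then $\dE|Y_\tau|^2\leq4C+o(1)$. In the rescaled coordinate $w$, the coefficients of $\omega^{-1}(\Delta-\omega\nabla\rho_{c_s}\cdot\nabla)$ converge locally uniformly to those of $\Delta_w-w\cdot\nabla_w$. For a compactly supported test function of $w$, the contribution of $\beta$ to It\^o's formula is at most a constant times
\begin{equation*}
\sqrt\omega\int_{t-h/\omega}^t\dE|\beta_s|ds\leq\Big(h\int_{t-h/\omega}^t\dE|\beta_s|^2ds\Big)^{1/2}\to0.
\end{equation*}
For $k\in\dR^n$, the function $f(\tau,w)=\exp\big(ie^\tau k\cdot w-\frac12|k|^2(1-e^{2\tau})\big)$ solves $\partial_\tau f+\Delta f-w\cdot\nabla f=0$. Apply It\^o's formula to $f(\tau,w)\chi(w/r)$, where $\chi$ is a cutoff equal to $1$ on the unit ball and $r\geq1$. The terms created by the cutoff are bounded by $C_k\one_{\{|w|\geq r\}}$, so they contribute $O((1+h)r^{-2})$. Letting $\omega\to\infty$ and then $r\to\infty$, we get $\dE e^{ik\cdot Y_0}-\dE f(-h,Y_{-h})\to0$. Finally, $\dE f(-h,Y_{-h})=e^{-|k|^2/2}+O(e^{-h})$, and $h$ is arbitrary.
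\end{proof}

If $Y,Y'$ are independent standard Gaussian vectors in $T_cM$, then
\begin{equation}\label{eq:scal}
\dE\Big[-\frac13\Ric(Y,Y)-\frac1{12}\langle\Rm(Y,Y')Y',Y\rangle\Big]=-\Big(\frac13+\frac1{12}\Big)\Scal(c)=U(c).
\end{equation}
In view of the expansions (G3), this identity will give the limit of $U_\omega$.

\subsection{The limit of the potential}

\begin{proposition}\label{prop:limit}
Let $\omega\to\infty$ and $x_\omega\to x$ along a sequence, and let $P_\omega$ minimize $\cJ_\omega^{x_\omega}$. Along a subsequence, the barycenters of the time marginals of $P_\omega$ converge uniformly to a minimizer of $\cA$ among the $H^1$ curves starting at $x$.
\end{proposition}

\begin{proof}
\textit{Step 1: upper bound.} Let $\bar c$ be a smooth curve starting at $x$. Take smooth curves $c=c^\omega$ starting at $x_\omega$ and converging to $\bar c$ in $C^2$. Let $l_t=\langle\dot c_t,\log_{c_t}\cdot\rangle$, and write $\rho=\rho_{c_t}$. Then
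\begin{equation*}
|\nabla l|\leq|\dot c|,\qquad\partial_t\rho=-l,\qquad\nabla l\cdot\nabla\rho=l.
\end{equation*}
We test the potential on the diffusion $X$ with drift $\alpha=-\omega\nabla\rho+\nabla l$ started at $x_\omega$. Let $\cL=\partial_t+\Delta+\alpha\cdot\nabla$. We have $\cL\rho=\Delta\rho-2\omega\rho$. By (G2), $\cL\rho^k\leq C_k\rho^{k-1}-k\omega\rho^k$ for large $\omega$. So $X$ does not explode, and by induction $\dE(\omega\rho(X_t))^k\leq C_k$ for all $k$. Moreover $\dot y=\dE\Delta\rho-2\omega y$.

Next, $\cL l+\omega l=\partial_tl+\Delta l+|\nabla l|^2$ vanishes at the point $c_t$. With a cutoff $\chi$ equal to $1$ near $0$, this gives $|\cL(\chi(\rho)l)+\omega l|\leq C(\sqrt\rho+\omega\rho^2)$ on $M$. By It\^o's formula and the moment bounds, $\omega\int_0^T\dE l_t(X_t)dt\to0$.

Now $\frac12|\alpha|^2=\omega^2\rho-\omega l+\frac12|\nabla l|^2$, and $2\omega^2\int_0^Ty+\omega y(T)=\omega\int_0^T\dE\Delta\rho$. Using (P2) and \eqref{eq:pair}, we obtain
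\begin{equation*}
\cJ^{x_\omega}_\omega(P_\omega)-n\omega T\leq\int_0^T\Big(\frac12|\dot c|^2+U_\omega\Big)dt+\frac\omega4\dE D_{c_T}(X_T,X_T')+o(1).
\end{equation*}
By (G3) and the triangle inequality, $D_c(x,x')\leq C(\rho_c(x)+\rho_c(x'))^2$. Hence the terminal term vanishes in the limit, and $U_\omega$ is bounded. Lemma \ref{lem:gauss} applies at every $t>0$. With the moment bounds and \eqref{eq:scal}, it gives $U_\omega(t)\to U(\bar c_t)$. Since smooth curves are dense,
\begin{equation}\label{eq:limsup}
\limsup\big(\cJ_\omega^{x_\omega}(P_\omega)-n\omega T\big)\leq\inf\{\cA(c):c_0=x\}.
\end{equation}

\textit{Step 2: an identity.} From now on, $X$ has law $P_\omega$ and drift $\alpha$ given by (P2), and $c_t=c_t^\omega$ is the barycenter of $X_t$. This curve is continuous by (G4). Set $\beta=\alpha+\omega\nabla\rho_{c_t}$ and $f(r,c)=\dE[\Delta\rho_c+\alpha_r\cdot\nabla\rho_c](X_r)$.

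Since $y(t)=\min_c\dE\rho_c(X_t)$, It\^o's formula shows that $y(t)-y(s)$ lies between $\int_s^tf(r,c_t)dr$ and $\int_s^tf(r,c_s)dr$. Summing over fine partitions and using dominated convergence, we see that $y$ is absolutely continuous, with $y(0)=0$ and
\begin{equation}\label{eq:ydot}
\dot y=\dE[\Delta\rho_{c_t}+\beta\cdot\nabla\rho_{c_t}]-2\omega y.
\end{equation}
Consequently $\frac12\dE|\alpha|^2=\frac12\dE|\beta|^2-\omega\dot y+\omega\dE\Delta\rho_{c_t}-\omega^2y$. The last term of \eqref{eq:pair} now vanishes, so
\begin{equation}\label{eq:identity}
\cJ^{x_\omega}_\omega(P_\omega)-n\omega T=\int_0^T\Big(\frac12\dE|\beta_t|^2+U_\omega(t)\Big)dt+\frac\omega4\dE D_{c_T}(X_T,X_T').
\end{equation}
All terms on the right are nonnegative. By \eqref{eq:limsup}, $\int_0^T\dE|\beta_t|^2dt\leq C$.

\textit{Step 3: compactness.} Let $\epsilon\in(0,\frac12]$. For large $\omega$, \eqref{eq:ydot}, (G2) and Young's inequality give $\dot y\leq n-2(1-\epsilon)\omega y+\dE|\beta|^2/(2\epsilon\omega)$. Hence
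\begin{equation}\label{eq:variance}
\omega y(t)\leq\frac n{2(1-\epsilon)}+\frac1{2\epsilon}\int_0^te^{-\omega(t-s)}\dE|\beta_s|^2ds.
\end{equation}
In particular, $\omega y\leq C$. Let $\phi=\phi_q$ be one of the functions of (G2). Then
\begin{equation}\label{eq:test}
\dE\phi(X_t)-\dE\phi(X_s)=\int_s^t\big(\dE[\beta_r\cdot\nabla\phi]+e_\phi(r)\big)dr,\qquad e_\phi(r)=\dE[\Delta\phi-\omega\nabla\rho_{c_r}\cdot\nabla\phi](X_r).
\end{equation}
Let $Z=\log_{c_r}X_r$ and $\gamma(u)=\exp_{c_r}(uZ)$. We have
\begin{equation}\label{eq:taylor}
(\nabla\rho_{c_r}\cdot\nabla\phi)(X_r)=\nabla\phi(c_r)\cdot Z+\int_0^1\nabla^2\phi(\dot\gamma,\dot\gamma)\,du.
\end{equation}
Since $\dE Z=0$, it follows that $|e_\phi|\leq C$. Likewise $|\dE\phi(X_r)-\phi(c_r)|\leq C/\omega$, and both bounds are uniform in $q$. Taking the supremum over $q$ in \eqref{eq:test}, we get
\begin{equation}\label{eq:modulus}
d(c_s,c_t)\leq\int_s^t\dE|\beta_r|dr+C\Big(t-s+\frac1\omega\Big).
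\end{equation}
So along a subsequence, $c^\omega$ converges uniformly to a continuous curve $\bar c$ starting at $x$, and the measures $\dE|\beta_t|^2dt$ converge weakly.

\textit{Step 4: lower bound.} Let $t>0$ not be an atom of the limit measure. By \eqref{eq:modulus}, Lemma \ref{lem:gauss} applies at $t$. The integrands defining $U_\omega$ are nonnegative, so (G3), \eqref{eq:scal} and Fatou's lemma give $\liminf U_\omega(t)\geq U(\bar c_t)$.

By \eqref{eq:variance}, we also have $\limsup\omega\dE|Z|^2\leq n$ at time $t$. Thus $\omega|Z|^2$ is uniformly integrable, and \eqref{eq:taylor} gives $e_\phi(t)\to0$. We pass to the limit in \eqref{eq:test} by dominated convergence, and then take the supremum over $q$. This yields, for all $s<t$,
\begin{equation*}
\frac{d^2(\bar c_s,\bar c_t)}{t-s}\leq\liminf\int_s^t\dE|\beta_r|^2dr.
\end{equation*}
Summing over partitions, we find that $\bar c\in H^1$ and $\int|\dot{\bar c}|^2\leq\liminf\int\dE|\beta|^2$. By \eqref{eq:identity} and Fatou's lemma, $\cA(\bar c)\leq\liminf(\cJ^{x_\omega}_\omega(P_\omega)-n\omega T)$. We conclude with \eqref{eq:limsup}.
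\end{proof}

\subsection{Multiplicity of the minimizers}

Let $U^*=\sup U$, which is finite because the curvature is bounded.

\begin{lemma}\label{lem:avoid}
Suppose that $U$ is not constant. There are $p\in M$ and $T_0>0$ such that, for $T\geq T_0$, no curve which minimizes $\cA$ given its initial point ends at $p$.
\end{lemma}

\begin{proof}
Choose $q$ with $U(q)=U^*-2\eta$, where $\eta>0$. Choose $\delta\in(0,\eta)$ with $(\frac12+U^*)\sqrt{2\delta}\leq\eta/2$, and then $p$ with $U(p)>U^*-\delta$.

Suppose that a minimizer $c$ ends at $p$. Its endpoint is free, so $\dot c_T=0$. Conservation of energy gives $\frac12|\dot c|^2=U(c)-U(p)\in[0,\delta]$. Therefore
\begin{equation*}
\cA(c)\geq T(U^*-\eta),\qquad d(c_0,q)\leq\sqrt{2\delta}\,T+d(p,q).
\end{equation*}
The last quantity is less than $T$ for large $T$. The curve which goes from $c_0$ to $q$ at unit speed and then stays there has action at most $T(U^*-\frac32\eta)+(\frac12+U^*)d(p,q)$. This is less than $\cA(c)$ for large $T$.
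\end{proof}

\begin{theorem}\label{thm:B}
Suppose that the scalar curvature of $M$ is not constant. There is $T_0>0$ such that, for every $T\geq T_0$ and every $\omega\geq\omega_0(T)$, there is $x\in M$ for which the game \eqref{eq:quadgame} has at least two equilibria. They can both be taken to minimize the potential.
\end{theorem}

\begin{proof}
Take $p$ and $T_0$ from Lemma \ref{lem:avoid}, and let $T\geq T_0$. Let $B$ be the closed ball of center $p$ and radius $r=T\sqrt{2U^*}+1$. Suppose, for a contradiction, that along a sequence $\omega\to\infty$ the potential $\cJ^x_\omega$ has a unique minimizer $P^x_\omega$ for every $x\in B$. Let $b_\omega(x)$ be the barycenter of its terminal marginal.

We first check that $b_\omega$ is continuous. Let $x_k\to x$. By \eqref{eq:Gibbs}, $P^x_\omega=fR_x$ with $f$ bounded, positive and continuous. Testing on the probability proportional to $fR_{x_k}$ and using (P1), we get $\limsup_k\min\cJ_\omega^{x_k}\leq\min\cJ_\omega^x$. By (P3), the laws $P^{x_k}_\omega$ are tight and have bounded second moments. By lower semicontinuity, each limit point minimizes $\cJ^x_\omega$, so it equals $P^x_\omega$. The terminal marginals thus converge in $\mathcal W_1$, and $b_\omega(x_k)\to b_\omega(x)$ by (G4).

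A minimizer of $\cA$ has action at most $TU^*$, so its length is at most $r-1$. By Proposition \ref{prop:limit} and the compactness of $B$, we have $d(x,b_\omega(x))\leq r$ on $B$ for large $\omega$. Since $\log_p$ is $1$-Lipschitz, the continuous map
\begin{equation*}
z\longmapsto z-\log_pb_\omega(\exp_pz)
\end{equation*}
sends the closed ball of radius $r$ of $T_pM$ into itself. By Brouwer's theorem, there is $x_\omega\in B$ with $b_\omega(x_\omega)=p$. Proposition \ref{prop:limit} now gives a minimizer of $\cA$ which ends at $p$. This contradicts Lemma \ref{lem:avoid}.
\end{proof}

\section{A case study: the three-dimensional hyperbolic space}

In this section, $M=\dH^3$ has curvature $-1$ and $V=V_T=0$. We first show that the interaction and the logarithm of the inverse heat kernel lift to plurisubharmonic functions. This gives a variance inequality on path space. We deduce that every equilibrium is nondegenerate, and obtain uniqueness by continuation.

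\subsection{Plurisubharmonicity of the distance}

We write $\dH^3=\SL/\SU$, where $\SL=\mathrm{SL}(2,\dC)$ and $o$ is the class of the identity. For $h\in\SL$, we have $\cosh d(o,ho)=\frac12|h|^2$, where $|\cdot|$ is the Hilbert--Schmidt norm. For a function $\phi$ on $\dH^3$ and $\xi\in\mathfrak{sl}(2,\dC)$, we denote by
\begin{equation*}
\partial_\xi\phi(x),\qquad\bar\partial_\xi\phi(x),\qquad L\phi(x)[\xi]
\end{equation*}
the derivatives $\partial_\zeta$, $\partial_{\bar\zeta}$ and $\partial_\zeta\partial_{\bar\zeta}$ of $\zeta\mapsto\phi(e^{\zeta\xi}x)$ at $\zeta=0$. Thus $L\phi$ is the Levi form of the lift of $\phi$ to $\SL$, read in a right-invariant frame.

\begin{lemma}\label{lem:psh}
For every rule $\lambda$, the function $(g,h)\mapsto\lambda(d(go,ho))$ is plurisubharmonic on $\SL\times\SL$. Moreover, $r=d(o,\cdot)$ satisfies $L(r^2)[\xi]\geq e^{-2r}|\xi|^2$.
\end{lemma}

\begin{proof}
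The map $(g,h)\mapsto g^{-1}h$ is holomorphic, so it suffices to study $L(\lambda\circ r)$. By unitary invariance and continuity, we may work at $h=\mathrm{diag}(e^{r/2},e^{-r/2})$ with $r>0$. For $\xi=\left(\begin{smallmatrix}a&b\\c&-a\end{smallmatrix}\right)$,
\begin{equation*}
\partial_\xi\cosh r=a\sinh r,\qquad L(\cosh r)[\xi]=\tfrac12|\xi h|^2=|a|^2\cosh r+\tfrac12\big(e^{-r}|b|^2+e^r|c|^2\big).
\end{equation*}
The chain rule gives
\begin{equation*}
L(\lambda\circ r)[\xi]=\lambda''(r)|a|^2+\lambda'(r)\,\frac{e^{-r}|b|^2+e^r|c|^2}{2\sinh r}\geq0.
\end{equation*}
The second claim follows from $\sinh r\leq re^r$.
\end{proof}

\subsection{A variance inequality on path space}

For a nonnegative Hermitian form $A$ and an antilinear form $l$, we set
\begin{equation*}
|l|_A^2=\sup_\xi\big(2\re l(\xi)-A[\xi]\big)\in[0,\infty].
\end{equation*}
We write $A+\kappa$ for the form $A[\xi]+\kappa|\xi|^2$. If $\kappa>0$ and $l\neq0$, then $|l|^2_{A+\kappa}<|l|_A^2$, because the first supremum is attained at some $\xi\neq0$. We need the following form of H\"ormander's estimate, which is the case of top holomorphic degree in \cite[Chapter VIII, Theorem 6.1]{Dem}.

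\begin{proposition}[H\"ormander, Demailly]\label{prop:hormander}
Let $Y$ be a Stein manifold, and let $\mu$ be the measure defined by a nowhere vanishing holomorphic form of top degree. Let $\varphi$ be smooth and strictly plurisubharmonic, with Levi form $L\varphi$. For every smooth $\Phi:Y\to\dC$, there is a holomorphic function $f$ such that
\begin{equation*}
\int|\Phi-f|^2e^{-\varphi}d\mu\leq\int|\bar\partial\Phi|^2_{L\varphi}\,e^{-\varphi}d\mu,
\end{equation*}
provided the right side is finite.
\end{proposition}

To treat running and terminal costs together, let $I=[0,T]\sqcup\{*\}$. We give the point $*$ mass one, and set $X_*=X_T$. A family $(\phi_t)_{t\in I}$ of smooth functions is \textit{moderate} if its covariant derivatives of each order, including order zero, are continuous in $(t,x)$ and bounded by some $Ce^{Cd(o,x)}$. We then write $\hat\phi(X)=\int_I\phi_t(X_t)dt$.

\begin{proposition}\label{prop:BL}
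Let $(u_t)$ be a moderate family with $u_t\geq0$ and $Lu_t\geq0$. Let $P_x$ be the probability proportional to $e^{-\hat u}R_x$. For every moderate complex-valued family $(\phi_t)$,
\begin{equation*}
\Var_{P_x}(\hat\phi)\leq\dE_{P_x}\int_I|\bar\partial\phi_t(X_t)|^2_{Lu_t(X_t)+\kappa(X)}\,dt,\qquad\kappa(X)=\frac{e^{-6\|X\|}}{4T(T+1)}.
\end{equation*}
\end{proposition}

\begin{proof}
Let $\delta=T/N$. Let $\hat u_N$ and $\hat\phi_N$ be obtained by replacing the integrals over $[0,T]$ by Riemann sums at the times $j\delta$, $1\leq j\leq N$. The heat kernel of $\dH^3$ at time $\delta$ and distance $r$ is proportional to $\frac r{\sinh r}e^{-r^2/4\delta}$, see \cite{DM}. Fix $g_0$ with $g_0o=x$. Under the probability proportional to $e^{-\hat u_N}R_x$, the law of $(X_{j\delta})_j$ is the image of the normalized measure $e^{-\varphi}d\mu$ on $\SL^N$. Here $\mu$ is the Haar measure, which is defined by an invariant holomorphic form of top degree, and
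\begin{equation*}
\varphi(g_1,\dots,g_N)=\sum_{j=1}^N\Big(\frac{r_j^2}{4\delta}+\log\frac{\sinh r_j}{r_j}\Big)+\hat u_N,\qquad r_j=d(g_{j-1}o,g_jo).
\end{equation*}

We bound $L\varphi$ from below in a direction $\dot g_j=\xi_jg_j$, with $\xi_0=0$. The function $\log(\sinh r/r)$ is a rule, so its contribution is nonnegative. The increment $h_j=g_{j-1}^{-1}g_j$ moves in the direction
\begin{equation*}
\dot h_j=\big(g_{j-1}^{-1}(\xi_j-\xi_{j-1})g_{j-1}\big)h_j.
\end{equation*}
Let $\varrho=\max_{0\leq j\leq N}d(o,g_jo)$. Then $r_j\leq2\varrho$ and $|g_{j-1}^{-1}\xi g_{j-1}|\geq e^{-\varrho}|\xi|$. By Lemma \ref{lem:psh} and the Cauchy--Schwarz inequality, the terms $r_j^2/4\delta$ contribute at least
\begin{equation*}
\frac{e^{-6\varrho}}{4\delta}\sum_j|\xi_j-\xi_{j-1}|^2\geq\frac{e^{-6\varrho}}{4T}\max_j|\xi_j|^2\geq\kappa_N\Big(\sum_j\delta|\xi_j|^2+|\xi_N|^2\Big),\qquad\kappa_N=\frac{e^{-6\varrho}}{4T(T+1)}.
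\end{equation*}
In particular, $\varphi$ is strictly plurisubharmonic. Bounding the supremum of a sum by the sum of the suprema, we get
\begin{equation*}
|\bar\partial\hat\phi_N|^2_{L\varphi}\leq\sum_j\delta\,|\bar\partial\phi_{j\delta}|^2_{Lu_{j\delta}+\kappa_N}(g_jo)+|\bar\partial\phi_*|^2_{Lu_*+\kappa_N}(g_No).
\end{equation*}

Apply Proposition \ref{prop:hormander} to $\hat\phi_N$ on the Stein manifold $\SL^N$. The functions $\varphi$, $\hat\phi_N$ and the measure $\mu$ are invariant under the right action of $\SU^N$. So we may replace $f$ by its average over this compact group. An invariant holomorphic function is constant, because $\mathfrak{su}(2)$ spans $\mathfrak{sl}(2,\dC)$ over $\dC$. After normalization, the left side of the estimate is therefore at least the variance of $\hat\phi_N$.

Finally, $\kappa_N\geq\kappa(X)$, so we may replace $\kappa_N$ by $\kappa(X)$. All integrands are then bounded by $Ce^{C\|X\|}$. We let $N\to\infty$, using (P1) and dominated convergence under $R_x$.
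\end{proof}

\subsection{Analysis of the game}

\begin{lemma}\label{lem:nondeg}
Let $P$ be an equilibrium. Let $f\in L^2(P)$ be real, and set $\Phi=\frac12K(fP)$. If $f=-\Phi+\dE_P[\Phi|X_0]$, then $f=0$.
\end{lemma}

\begin{proof}
Let $k_t=\frac12\lambda\circ d$ for $t\in[0,T]$, and $k_*=\frac12\lambda_T\circ d$. Expectations are taken under $P$, whose marginals are $m_t$. Define
\begin{equation*}
u_t(x)=\dE[k_t(x,X_t)],\qquad\phi_t(x)=\dE[k_t(x,X_t)f].
\end{equation*}
The derivatives of $k_t$ grow at most exponentially. Since $dP/dR$ is bounded, $\|X\|$ has all exponential moments, so these families are moderate. We have $\Phi=\hat\phi$, and $Lu_t\geq0$ by Lemma \ref{lem:psh}. Conditionally on $X_0=x$, the law $P$ is the law $P_x$ of Proposition \ref{prop:BL}. Hence
\begin{equation}\label{eq:first}
\dE f^2=\dE\Var(\hat\phi\,|X_0)\leq\dE\int_I|\bar\partial\phi_t(X_t)|^2_{Lu_t(X_t)+\kappa(X)}\,dt.
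\end{equation}

We now prove a bound in the other direction. Let $\eta_t(x)\in\mathfrak{sl}(2,\dC)$ be continuous in $(t,x)$ and of at most exponential growth. Set
\begin{equation*}
\|\eta\|^2=\int_I\int Lu_t(x)[\eta_t(x)]\,m_t(dx)\,dt,\qquad\psi_t(y)=\int\partial^x_{\eta_t(x)}k_t(x,y)\,m_t(dx),
\end{equation*}
where a superscript indicates the variable of differentiation. The family $(\psi_t)$ is moderate. The joint plurisubharmonicity of Lemma \ref{lem:psh} gives $|\partial^x_\eta\bar\partial^y_\xi k_t|^2\leq L^xk_t[\eta]\,L^yk_t[\xi]$. By the Cauchy--Schwarz inequality and the symmetry of $k_t$,
\begin{equation*}
|\bar\partial_\xi\psi_t(y)|^2\leq Lu_t(y)[\xi]\int L^xk_t(x,y)[\eta_t(x)]\,m_t(dx).
\end{equation*}
So $|\bar\partial\psi_t(y)|^2_{Lu_t(y)}$ is at most the last integral. Integrating against $m_t(dy)\,dt$ and applying Proposition \ref{prop:BL} again, we get $\dE\Var(\hat\psi\,|X_0)\leq\|\eta\|^2$. Since $\dE[f|X_0]=0$,
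\begin{equation*}
2\re\int_I\int\partial_{\eta_t}\phi_t\,dm_t\,dt=2\re\dE[f\hat\psi]\leq\dE f^2+\|\eta\|^2.
\end{equation*}
As $\phi_t$ is real, $\re\partial_\eta\phi_t=\re\bar\partial_\eta\phi_t$. For $\epsilon>0$, take for $\eta_t(x)$ the maximizer in the definition of $|\bar\partial\phi_t(x)|^2_{Lu_t(x)+\epsilon}$. It is continuous and of at most exponential growth. Letting $\epsilon\to0$, we obtain by monotone convergence
\begin{equation}\label{eq:second}
\dE\int_I|\bar\partial\phi_t(X_t)|^2_{Lu_t(X_t)}\,dt\leq\dE f^2.
\end{equation}

The integrand of \eqref{eq:first} is strictly smaller than that of \eqref{eq:second} wherever $\bar\partial\phi_t(X_t)\neq0$. Hence $\bar\partial\phi_t(X_t)=0$ almost everywhere, and \eqref{eq:first} gives $f=0$.
\end{proof}

\begin{theorem}\label{thm:C}
On $\dH^3$, every convex game with $V=V_T=0$ has exactly one equilibrium.
\end{theorem}

\begin{proof}
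Existence is given by Lemma \ref{lem:potential}. For uniqueness, we multiply both rules by $\theta\in[0,1]$ and follow the equilibria down to $\theta=0$.

Let $\mathcal H=\{p\in L^2(R):\dE_R[p|X_0]=1\}$, a closed affine subspace, and write $Kp=K(pR)$. Since the rules have bounded second derivatives,
\begin{equation*}
|K(X,Y)-K(X,o)|\leq C(1+\|X\|)(1+\|Y\|)^2,
\end{equation*}
where $o$ denotes the constant path. Thus $|Kp-K(\cdot,o)|\leq C\|p\|_2(1+\|X\|)$ for $p\in\mathcal H$. Similarly, $|Kh|\leq C\|h\|_2(1+\|X\|)$ for $h$ tangent to $\mathcal H$. With (P1), these bounds show that
\begin{equation*}
\mathcal T(\theta,p)=\frac{e^{-\theta Kp/2}}{Z},\qquad Z=\dE_R\big[e^{-\theta Kp/2}\,\big|\,X_0\big],
\end{equation*}
is a $C^1$ map with values in $\mathcal H$, for $p\in\mathcal H$ and $\theta$ in an open interval containing $[0,1]$. For $\theta\in[0,1]$, its fixed points are the densities of the equilibria of the game with rules $\theta\lambda,\theta\lambda_T$.

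At such a fixed point, with $P=pR$,
\begin{equation*}
D_p\mathcal T\,h=-\frac\theta2\,p\,\big(Kh-\dE_P[Kh|X_0]\big).
\end{equation*}
This operator is compact, because $p$ is bounded and $K\in L^2(R\otimes R)$. If $D_p\mathcal T\,h=h$, then $f=h/p$ is bounded by $C(1+\|X\|)$, and it vanishes by Lemma \ref{lem:nondeg}. By the Fredholm alternative and the implicit function theorem, the fixed points near $(\theta,p)$ form a unique $C^1$ branch.

Take an equilibrium at $\theta=1$, and let $(p_\theta)_{\theta_0<\theta\leq1}$ be a branch through it, with $\theta_0\geq0$. The value of the potential along the branch is
\begin{equation*}
j(\theta)=2H(p_\theta R|R)+\frac\theta2\langle Kp_\theta,p_\theta\rangle=-\frac\theta2\langle Kp_\theta,p_\theta\rangle-2\int\log Z\,dm_0.
\end{equation*}
When we differentiate the last expression, the terms containing $\dot p_\theta$ cancel. So $j'(\theta)=\frac12\langle Kp_\theta,p_\theta\rangle\geq0$. The entropies are thus bounded by $j(1)/2$, and the second moments are bounded by (P1) and (P3). Therefore $0\leq Kp_\theta\leq C(1+\|X\|)^2$, so that $Z\geq c$ and $p_\theta\leq C$.

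Along a sequence $\theta\downarrow\theta_0$, the densities $p_\theta$ converge weakly in $L^2(R)$. Then $Kp_\theta$ converges pointwise, and $p_\theta=\mathcal T(\theta,p_\theta)$ converges strongly to a fixed point at $\theta_0$. By the local description above, the branch extends to $\theta_0$, and beyond it if $\theta_0>0$.

Every equilibrium thus lies on a continuous branch defined on $[0,1]$. Two such branches agree at $\theta=0$, where $p=1$ is the only fixed point. The set where they agree is closed, and it is open by local uniqueness. Hence they agree at $\theta=1$.
\end{proof}

\begin{remark}
Let $g$ be the metric of $\dH^3$, and let $f\in C_c^\infty(\dH^3)$ be nonzero. For small $\epsilon>0$, the metric $e^{2\epsilon f}g$ has negative curvature and bounded geometry. Its scalar curvature is $-6+\epsilon(12f-4\Delta f)+O(\epsilon^2)$, which is not constant. So Theorem \ref{thm:B} applies, and Theorem \ref{thm:C} fails for metrics arbitrarily close to $g$.
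\end{remark}

Our results do not decide uniqueness without position costs on the other non-flat spaces of constant scalar curvature. This includes $\dH^n$ for $n\neq3$, where the complex structure used above is not available.

\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Reminders on Cartan--Hadamard manifolds}

\begin{itemize}
\item[(G1)] The map $\log_c=\exp_c^{-1}:M\to T_cM$ is a $1$-Lipschitz diffeomorphism, and $d$ is convex on $M\times M$. Let $X^\epsilon$ be the geodesic interpolation of two $H^1$ curves. Then $\int|\dot X^\epsilon|^2$ is convex in $\epsilon$, and \cite[Section 2.2]{KS}
\begin{equation*}
\int|\dot X^{1/2}|^2\leq\frac12\int|\dot X^0|^2+\frac12\int|\dot X^1|^2-\frac14\int\Big|\frac d{dt}d(X^0_t,X^1_t)\Big|^2.
\end{equation*}

\item[(G2)] By Hessian comparison, $\rho_c=\frac12d^2(c,\cdot)$ satisfies $n\leq\Delta\rho_c\leq n+C\rho_c$, and $\sqrt{\epsilon^2+d^2(c,\cdot)}$ has positive definite Hessian. The functions $\phi_q=\sqrt{1+d^2(q,\cdot)}$ satisfy $|\nabla\phi_q|\leq1$ and $|\nabla^2\phi_q|\leq C$, uniformly in $q$. Moving $q$ to infinity along a geodesic shows that $d(x,x')=\sup_q|\phi_q(x)-\phi_q(x')|$.

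\item[(G3)] Locally uniformly in $c$, as $z,z'\to0$ in $T_cM$,
\begin{align*}
\Delta\rho_c(\exp_cz)&=n-\tfrac13\Ric(z,z)+O(|z|^3),\\
d^2(\exp_cz,\exp_cz')&=|z-z'|^2-\tfrac13\langle\Rm(z,z')z',z\rangle+O\big((|z|+|z'|)^5\big).
\end{align*}

\item[(G4)] The barycenter of $m\in\mathcal P_2(M)$ is the unique minimizer $c$ of $\int\rho_c\,dm$. It satisfies $\int\log_cx\,m(dx)=0$, and it is a $1$-Lipschitz function of $m$ for the distance $\mathcal W_1$, see \cite{Stu}.
\end{itemize}

\subsection{Reminders on diffusions and entropy}

\begin{itemize}
\item[(P1)] The map $x\mapsto R_x$ is weakly continuous. There is $c>0$ such that $\dE_{R_x}e^{c\|X\|^2}$ is locally bounded in $x$. This follows from It\^o's formula for $\phi_o$ and the exponential martingale inequality.

\item[(P2)] We say that $X$ has drift $\alpha$ if $\phi(X_t)-\int_0^t(\Delta\phi+\alpha_s\cdot\nabla\phi)(X_s)ds$ is a local martingale for every smooth $\phi$. If $X_0$ has law $m_0$, the law $Q$ of $X$ then satisfies $H(Q|R)\leq\frac14\dE\int_0^T|\alpha_t|^2dt$, with equality for a feedback drift. Conversely, a law of finite entropy with initial marginal $m_0$ has a drift for which equality holds. Through the stochastic development \cite{Hsu}, these are the Euclidean results of F\"ollmer, see \cite{Leo}.

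\item[(P3)] The entropy $H(P|Q)$ is convex and jointly lower semicontinuous for weak convergence. Its sublevel sets in $P$ are sequentially compact for setwise convergence. Moreover,
\begin{equation*}
\int f\,dP\leq H(P|Q)+\log\int e^fdQ,\qquad P(B)\log\frac1{Q(B)}\leq H(P|Q)+\log2.
\end{equation*}
\end{itemize}

\end{document}
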